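# The Price of Full Splitting: Exponential Iteration Lower Bounds for Saddle-Point Reformulations of the Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PAPC method of Drori, Sabach and Teboulle has an $O(1/\varepsilon)$ efficiency estimate once a problem has been split into terms with easy proximal maps. We show that the splitting itself can cost exponentially many iterations. Consider projecting a symmetric matrix of order $n\ge1/\varepsilon$ and nuclear norm at most one onto the semidefinite cone, with accuracy $\varepsilon$ in the optimality conditions. Allow any data-independent reformulation of the constraint by a convex quadratic and arbitrarily many convex terms, each a function of $d\geq 1$ variables and one Euclidean norm. If $d\le1/(500\varepsilon)$, then with the best reformulation and the best fixed admissible step sizes, the averaged PAPC iterates need $\exp(\Theta(1/\varepsilon))$ steps. A polynomial estimate requires $d=\Omega(\varepsilon^{-2}/\log^4(1/\varepsilon))$, and $d=O(\varepsilon^{-2})$ restores $O(1/\varepsilon)$. The lower bounds also hold for the Chambolle–Pock method and ADMM with fixed parameters.

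**Keywords:** Saddle-point problems, full splitting, iteration complexity, lower bounds, semidefinite cone.

## 1 Introduction

This paper concerns the limits of full splitting in nonsmooth convex optimization. Drori, Sabach and Teboulle [9] proved an $O(1/\varepsilon)$ estimate for the Proximal Alternating Predictor Corrector method (PAPC), an iteration that also appears in [5, 15]. Their model admits any finite number of nonsmooth terms, each accessed through its own proximal map. Section 4 of [9] shows how conjugation (the *dual transportation trick*) and auxiliary variables break difficult terms into easy ones. The constant in the estimate depends on the reformulation chosen. We ask whether a good choice always exists when the number of terms is unlimited and only iterations are counted.

Earlier work does not answer this question. Later analyses of PAPC enlarge its step sizes [7, 14] or accelerate it [6] for a given formulation. The oracle lower bounds of [17, 19] show that the order $1/\varepsilon$ cannot be improved, again for a given decomposition. Extension complexity, which goes back to Yannakakis [20], does range over all reformulations, and it shows that semidefinite constraints are hard to approximate by linear ones [3]. For constant-factor approximations of the unit-trace semidefinite matrices of order $n$, Fawzi [10] proved that $\exp(\Omega(\sqrt n))$ linear inequalities are needed. Song and Parrilo [18] obtained $\exp(\Omega(\min\{\sqrt n,n/k\}))$ for semidefinite constraints of order $k$. These results bound the *number of terms*, and leave open whether a very large formulation could be solved in few iterations. Depth lower bounds for 1-Lipschitz networks [8] are related in spirit, as they also limit what layers of simple nonexpansive maps can compute.

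We bound the *number of iterations*, whatever the number of terms. Our test problem is the projection onto the semidefinite cone of order $n\ge1/\varepsilon$. Each nonsmooth term may be any convex function of $d$ variables and of the norm of a vector of any length. Put

$$
\Lambda(d,\varepsilon):=\max\left\{\frac1{224\,\varepsilon}-2d-6,\ \ \frac1{24\,(\varepsilon^2d)^{1/4}}\right\}. \tag{1.1}
$$

In Section 3 we prove that, when $\Lambda\ge1$, the averaged iterates need at least $3\varepsilon e^{\Lambda}$ steps. This holds for PAPC and the other fixed-parameter methods of Section 2, provided that the reformulation and the parameters do not depend on the matrix being projected. In Section 4 we construct reformulations on which PAPC needs $e^{O(1/\varepsilon)}$ steps with $d=1$, and $O(1/\varepsilon)$ steps with $d=O(\varepsilon^{-2})$. Thus the exponent has the right order for $d\le1/(500\varepsilon)$, and the threshold for polynomial efficiency is $d=\varepsilon^{-2}$ up to logarithms.

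The proof turns a finite run of the algorithm into a decomposition of the kernel $\langle x,y\rangle^2$. The run's length controls the norms of the pieces, much as a formulation's size controls their number in [20]. The use of hypercontractivity for this kernel, and of its second Fourier level, comes from [10, 18], which build on [13]. For the sharp exponent we use Beckner's inequality with imaginary noise [1].

**Notation.** The space $\mathbb S^n$ of symmetric matrices carries the trace inner product, the Frobenius norm $\|\cdot\|$ and the nuclear norm $\|\cdot\|_*$. For $M\succeq0$ we write $\|z\|_M^2=\langle z,Mz\rangle$. All $L^p$ norms refer to probability measures, and $p'=p/(p-1)$.

## 2 The Reformulation Model and The Algorithms

### 2.1 The Projection Problem

For $C\in\mathbb S^n$ with $\|C\|_*\le1$, consider

$$
\min\left\{\tfrac12\|X-C\|^2:\ X\succeq0\right\}.
$$

We call $X$ an *$\varepsilon$-solution for $C$* if

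$$
X\succeq-\varepsilon I,\qquad X-C\succeq-\varepsilon I,\qquad|\langle X,X-C\rangle|\le\varepsilon. \tag{2.1}
$$

For $\varepsilon\le1$, every matrix within distance $\varepsilon/2$ of the projection is an $\varepsilon$-solution.

A *reformulation* is a family of saddle-point problems in the model of [9],

$$
\text{(R)}\qquad\min_u\max_v\Big\{f_C(u)+\langle u,\mathcal Av\rangle-\sum_{i=1}^mg_i(v_i)\Big\},\qquad f_C(u):=\tfrac12\|Pu-C\|^2+q(u).
$$

Here $u$ and $v=(v_1,\dots,v_m)$ range over Euclidean spaces, $P$ and $\mathcal A$ are linear, $q$ is a convex polynomial of degree at most two, and each $g_i$ is proper, lower semicontinuous and convex. These objects may depend on $n$ and $\varepsilon$, but not on $C$. The point $u$ represents the matrix $Pu$. We write $g(v)=\sum_ig_i(v_i)$, $Q=\nabla^2q$ and $H=P^*P+Q$.

There is no bound on $m$, on the dimensions or on the coefficients. We do not assume that (R) is exact, or that it has a saddle-point.

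### 2.2 The Standing Assumption

A function has *width at most $d$* if there is a subspace $L$ with $\dim L\le d$ such that the function is invariant under all orthogonal maps fixing $L$ pointwise. Equivalently, it depends only on the component in $L$ and on the norm of the component in $L^\perp$. We assume throughout that every $g_i$ has width at most $d$, where $d\ge1$, and then say that (R) has width at most $d$.

Conjugation preserves width, so the assumption may equally be placed on the primal terms $g_i^*$. Width at most one covers all scalar functions, as well as linear functions, Euclidean norms and indicators of second-order cones in any dimension. Any function on $\mathbb S^k$ has width at most $k(k+1)/2$.

### 2.3 The Algorithms

We use the proximal-point form of primal-dual methods [11]. A *splitting method* consists of a starting point $z^0=(u^0,v^0)$ and a matrix

$$
M=\begin{pmatrix}M_1&M_2\\M_2^T&M_3\end{pmatrix}\succeq0,
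$$

both independent of $C$, such that $M_1+H\succ0$ and, for some $\sigma_1,\dots,\sigma_m>0$,

$$
M_3-(M_2-\mathcal A)^T(M_1+H)^{-1}(M_2+\mathcal A)=S:=\operatorname{Diag}(\sigma_1^{-1}I,\dots,\sigma_m^{-1}I).
$$

Its iterates $z^k=(u^k,v^k)$ are defined by

$$
M(z^{k-1}-z^k)=\begin{pmatrix}\nabla f_C(u^k)+\mathcal Av^k\\ \lambda^k-\mathcal A^Tu^k\end{pmatrix},\qquad\lambda^k\in\partial g(v^k). \tag{2.2}
$$

Eliminating $u^k$ by the first row turns the second row into

$$
Sv^k+\lambda^k=t^k, \tag{2.3}
$$

where $t^k$ is an affine function of $(z^{k-1},C)$. A step therefore consists of linear algebra and one proximal map of each $g_i$. Direct substitution gives the following examples.

- PAPC has $M_1=\tau^{-1}I-H$, $M_2=0$ and $M_3=S-\tau\mathcal A^T\mathcal A$. Its steps are *admissible* when $M\succeq0$, that is, when $\tau\|H\|\le1$ and $S\succeq\tau\mathcal A^T\mathcal A$. These are the two conditions used in the proof of [9, Theorem 3.1].
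- The Chambolle–Pock method [4] has $M_1=\tau^{-1}I$, $M_2=-\mathcal A$ and $M_3=S\succeq\tau\mathcal A^T\mathcal A$.
- ADMM, started with its proximal step, has $M_1=\mathcal AS^{-1}\mathcal A^T$, $M_2=\mathcal A$ and $M_3=S$. Its linear systems are assumed nonsingular and are solved exactly.

We write $X_C^k=Pu^k$ and $\bar X_C^N=\frac1N\sum_{k=1}^NX_C^k$. The average is the output for which [9] proves its estimate.

## 3 Lower Bounds for Splitting Methods

Let $\Omega=\{\pm n^{-1/2}\}^n$ carry the uniform measure, and let $x,y$ be independent points of $\Omega$. We only need the test data

$$
\mathcal C:=\{0\}\cup\{\pm xx^T:x\in\Omega\}.
$$

For $T\subseteq\{1,\dots,n\}$, let $\chi_T(x)=\prod_{i\in T}\sqrt n\,x_i$. For $\zeta\in\mathbb C$, let $U_\zeta$ be the linear operator with $U_\zeta\chi_T=\zeta^{|T|}\chi_T$. We use three facts. The first two hold for $1<p\le2$ and every function $\varphi$ on a cube of any dimension.

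**Fact 1 – Bonami's inequality [2]:** $\|U_{\sqrt{p-1}}\,\varphi\|_2\le\|\varphi\|_p$.

**Fact 2 – Beckner's inequality ([1], see also [12, Section 1.2]):** $\|U_{\mathrm i\sqrt{p-1}}\,\varphi\|_{p'}\le\|\varphi\|_p$.

**Fact 3 – A Gaussian identity:** For unit vectors $e,e'$ and a standard Gaussian vector $\xi$,

$$
1-\langle e,e'\rangle=\sqrt{8\pi}\ \mathbb E\big[\langle\xi,e\rangle_+\mathbf 1_{\{\langle\xi,e'\rangle<0\}}\big].
$$

For Fact 3, write $s_+=(|s|+s)/2$. The integrals of $|\langle\xi,e\rangle|$ and $\langle\xi,e\rangle$ over the indicated half-space are $1/\sqrt{2\pi}$ and $-\langle e,e'\rangle/\sqrt{2\pi}$.

The next definition records a proof that a map $C\mapsto X_C$ is firmly nonexpansive, using only squares and the monotonicity of terms of small width.

**Definition 3.1.** A *certificate of size $V$* for a family $(X_C)_{C\in\mathcal C}$ consists of vectors $h_C$, finitely many proper convex functions $\tilde g_j$ of width at most $d$, and pairs $\lambda_{jC}\in\partial\tilde g_j(v_{jC})$, such that for all $C,D\in\mathcal C$,

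$$
\langle X_C-X_D,\,C-D\rangle-\|X_C-X_D\|^2=\|h_C-h_D\|^2+\sum_j\langle v_{jC}-v_{jD},\lambda_{jC}-\lambda_{jD}\rangle, \tag{3.1}
$$

$$
\sum_j\big(\|v_{jC}-v_{j0}\|^2+\|\lambda_{jC}-\lambda_{j0}\|^2\big)\le V. \tag{3.2}
$$

For $a,b>0$, the scaling $(v,\lambda)\mapsto(av,b\lambda)$ maps the graph of $\partial\tilde g$ onto that of $\partial(ab\,\tilde g(\cdot/a))$. It therefore preserves width.

**Lemma 3.1.** *For every splitting method and every $N\ge1$, the family $(\bar X_C^N)_{C\in\mathcal C}$ has a certificate of size $N$.*

*Proof.* Let $\Delta$ denote the difference between the runs with data $C$ and $D$. Subtract the two equations (2.2) and take the inner product with $\Delta z^k$. The terms containing $\mathcal A$ cancel, and we obtain

$$
\begin{aligned}
&\langle\Delta X^k,\Delta C\rangle-\|\Delta X^k\|^2+\tfrac12\|\Delta z^{k-1}\|_M^2\\
&\qquad=\tfrac12\|\Delta z^k\|_M^2+\tfrac12\|\Delta z^k-\Delta z^{k-1}\|_M^2+\|\Delta u^k\|_Q^2+\langle\Delta v^k,\Delta\lambda^k\rangle.
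\end{aligned}\tag{3.3}
$$

Average over $k=1,\dots,N$, using $\Delta z^0=0$ and

$$
\frac1N\sum_k\|\Delta X^k\|^2=\|\Delta\bar X^N\|^2+\frac1N\sum_k\|\Delta X^k-\Delta\bar X^N\|^2.
$$

This gives (3.1). The vector $\sqrt N\,h_C$ is the concatenation of $(M/2)^{1/2}z^N$ and, for $k\le N$, the vectors $(M/2)^{1/2}(z^k-z^{k-1})$, $Q^{1/2}u^k$ and $X^k-\bar X^N$. The pairs are indexed by $j=(k,i)$ and equal

$$
\big((N\sigma_i)^{-1/2}v_i^k,\ (\sigma_i/N)^{1/2}\lambda_i^k\big).
$$

To bound the size, take $D=0$. Since $\|C\|\le1$, we have $\langle Y,C\rangle-\|Y\|^2\le1/4$ for every $Y$. Also $\langle\Delta v^k,\Delta\lambda^k\rangle\ge0$. Hence (3.3) gives $\frac12\|\Delta z^k\|_M^2\le k/4$ by induction.

The derivation of (3.3) used only the linear equations in (2.2), and not the inclusion. Fix $\Delta z^{k-1}$ and $\Delta C$. By (2.3), every pair $(\Delta v,\Delta\lambda)$ with $S\Delta v+\Delta\lambda=\Delta t^k$ extends to a solution of the subtracted linear equations. Applying (3.3) to the solution with $S\Delta v=\Delta\lambda=\Delta t^k/2$ yields

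$$
\tfrac14\|\Delta t^k\|_{S^{-1}}^2\le\tfrac14+\tfrac12\|\Delta z^{k-1}\|_M^2\le\tfrac k4.
$$

For the actual iterates, monotonicity then gives

$$
\|\Delta v^k\|_S^2+\|\Delta\lambda^k\|_{S^{-1}}^2\le\|\Delta t^k\|_{S^{-1}}^2\le k.
$$

The left side of (3.2) is thus at most $\frac1N\sum_{k\le N}k\le N$. □

A *kernel* is a real function on $\Omega\times\Omega$, and its rank is its rank as a matrix. We next show that each term of a certificate produces kernels of low rank, whatever its dimension.

**Lemma 3.2.** *Let $\tilde g$ be proper and convex, of width at most $d$. Let $\lambda_0\in\partial\tilde g(v_0)$ and $\Gamma=\operatorname{graph}\partial\tilde g-(v_0,\lambda_0)$. Let $\omega_x=(v_x,\lambda_x)$ and $\omega'_y=(v'_y,\lambda'_y)$ belong to $\Gamma$ for all $x,y\in\Omega$. Then*

$$
-\langle v_x,\lambda'_y\rangle-\langle\lambda_x,v'_y\rangle=B_0(x,y)+\sum_{\nu\ge1}B_\nu(x,y),
$$

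*where the sum is finite, every kernel has rank at most $2d+6$, and*

$$
B_0\ge-\langle v_x,\lambda_x\rangle-\langle v'_y,\lambda'_y\rangle,\qquad B_\nu\ge0\ \ (\nu\ge1),\qquad\sum_{\nu\ge0}\|B_\nu\|_2\le5\|\omega\|_2\|\omega'\|_2.
$$

*Proof.* Enlarge the subspace $L$ in the definition of width to contain $v_0$ and $\lambda_0$, so that $\dim L\le d+2$. The set $\Gamma$ is monotone, and it is invariant under $(v,\lambda)\mapsto(Ov,O\lambda)$ for every orthogonal $O$ fixing $L$ pointwise. If $L^\perp=\{0\}$, take $B_0$ to be the whole kernel. Assume now that $L^\perp\ne\{0\}$.

Compare $(v,\lambda)\in\Gamma$ with its reflection along a unit vector $w\in L^\perp$. Monotonicity gives $\langle w,v\rangle\langle w,\lambda\rangle\ge0$ for every such $w$. Hence the $L^\perp$-components of $v$ and $\lambda$ are $\alpha e$ and $\beta e$, for one unit vector $e\in L^\perp$ and some $\alpha,\beta\ge0$. Use this notation for $\omega_x$, and its primed version for $\omega'_y$. Mark components in $L$ by a superscript. The kernel equals

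$$
B_0+(\alpha_x\beta'_y+\beta_x\alpha'_y)\big(1-\langle e_x,e'_y\rangle\big),
$$

where

$$
B_0:=-\langle v_x^L,\lambda_y'^L\rangle-\langle\lambda_x^L,v_y'^L\rangle-\alpha_x\beta'_y-\beta_x\alpha'_y.
$$

The rank of $B_0$ is at most $2(d+2)+2$, and $|B_0|\le\|\omega_x\|\|\omega'_y\|$. Choose $O$ fixing $L$ with $Oe'_y=e_x$. Monotonicity between $\omega_x$ and $(Ov'_y,O\lambda'_y)$ is exactly the stated lower bound on $B_0$.

By Fact 3, the remaining term is $\mathbb E_\xi B^\xi$, where

$$
B^\xi(x,y)=\sqrt{8\pi}\,(\alpha_x\beta'_y+\beta_x\alpha'_y)\,\langle\xi,e_x\rangle_+\mathbf 1_{\{\langle\xi,e'_y\rangle<0\}}.
$$

Partition the Gaussian space according to the finite pattern $(\mathbf 1_{\{\langle\xi,e'_y\rangle<0\}})_{y\in\Omega}$. Let $B_\nu$ be the integral of $B^\xi$ over the $\nu$-th cell. Each $B_\nu$ is nonnegative and has rank at most two. Since $\mathbb E\langle\xi,e_x\rangle_+^2=1/2$,

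$$
\sum_{\nu\ge1}\|B_\nu\|_2\le\big(\mathbb E_\xi\|B^\xi\|_2^2\big)^{1/2}\le\sqrt{4\pi}\,\|\omega\|_2\|\omega'\|_2.
$$

Finally, $1+\sqrt{4\pi}<5$. □

To a kernel $B$ we associate the polynomial

$$
\Phi_B(\zeta)=\sum_kc_k(B)\zeta^k:=\sum_T\zeta^{|T|}\,\mathbb E\big[B(x,y)\chi_T(x)\chi_T(y)\big].
$$

It is linear in $B$, and $c_0(B)=\mathbb EB$.

**Lemma 3.3.** *If $B$ has rank at most $r$ and $1<p\le2$, then*

(i) $|\Phi_B(\mathrm i\sqrt{p-1})|\le2\cdot5^{r/p'}\|B\|_p$;

(ii) $|c_2(B)|\le\sqrt r\,(p')^2\|B\|_p$.

*Proof.* (i) Put $\zeta=\mathrm i\sqrt{p-1}$, and let $\mathcal F\subset L^p(\Omega)$ be the real span of the rows $B(x,\cdot)$. Let $\kappa<\infty$ be the least constant such that $|\Phi_{B'}(\zeta)|\le\kappa\|B'\|_p$ for all kernels $B'$ with rows in $\mathcal F$. By the usual volume argument, the unit sphere of $\mathcal F$ has a $\frac12$-net $\psi_1,\dots,\psi_J$ with $J\le5^r$.

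Round the direction of each nonzero row of $B'$ to the net. This gives

$$
B'(x,y)=\sum_{j=1}^J\varphi_j(x)\psi_j(y)+B''(x,y),
$$

where the $\varphi_j$ have disjoint supports and $\sum_j\|\varphi_j\|_p^p=\|B'\|_p^p$. The rows of $B''$ lie in $\mathcal F$, and $\|B''\|_p\le\frac12\|B'\|_p$. By Hölder's inequality and Fact 2,

$$
|\Phi_{\varphi_j\otimes\psi_j}(\zeta)|=|\mathbb E[\psi_j\,U_\zeta\varphi_j]|\le\|\varphi_j\|_p.
$$

Since $\sum_j\|\varphi_j\|_p\le J^{1/p'}\|B'\|_p$, we get $\kappa\le J^{1/p'}+\kappa/2$, which proves (i).

(ii) The matrix with entries $\mathbb E[B(x,y)\chi_T(x)\chi_{T'}(y)]$, for $|T|=|T'|=2$, has rank at most $r$ and trace $c_2(B)$. Its entries are Fourier coefficients of degree four on the cube $\Omega\times\Omega$. By Fact 1, its Frobenius norm is at most $(p-1)^{-2}\|B\|_p\le(p')^2\|B\|_p$. The absolute value of its trace is at most $\sqrt r$ times this norm. □

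The only accuracy we need is expressed by two linear inequalities:

$$
\mathbb E\,x^T(X_{xx^T}-X_0)x\ge1-2\varepsilon,\qquad\mathbb E\,y^T(X_{-yy^T}-X_0)y\ge-2\varepsilon. \tag{3.4}
$$

When $n\ge1/\varepsilon$, every family of $\varepsilon$-solutions satisfies them. Indeed, (2.1) gives $x^TX_{xx^T}x\ge1-\varepsilon$, $y^TX_{-yy^T}y\ge-\varepsilon$ and $\|X_0\|^2\le\varepsilon$. The last bound implies $\mathbb E\,x^TX_0x=\operatorname{tr}X_0/n\le\sqrt{\varepsilon/n}\le\varepsilon$.

**Proposition 3.1.** *Let $n\ge1/\varepsilon$ and $\Lambda=\Lambda(d,\varepsilon)\ge1$. If a family satisfies (3.4) and has a certificate of size $V$, then $V\ge3\varepsilon e^\Lambda$.*

*Proof.* Put $\theta=16\varepsilon$ and $r=2d+6$. The assumption $\Lambda\ge1$ implies $\varepsilon\le1/224$, so $\theta\le1/14$.

*Step 1: comparison with zero data.* Define $E_x$ and $F_y$ by

$$
X_{xx^T}-X_0=xx^T+E_x,\qquad X_{-yy^T}-X_0=F_y.
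$$

Let $w_x=(E_x,\,h_{xx^T}-h_0)$ and $w'_y=(F_y,\,h_{-yy^T}-h_0)$. Subtract the $j$-th pair for data $0$ from the $j$-th pairs for $xx^T$ and $-yy^T$, and call the results $(v_{jx},\lambda_{jx})$ and $(v'_{jy},\lambda'_{jy})$. With $D=0$, identity (3.1) reads

$$
-x^TE_xx=\|w_x\|^2+\sum_j\langle v_{jx},\lambda_{jx}\rangle,\qquad-y^TF_yy=\|w'_y\|^2+\sum_j\langle v'_{jy},\lambda'_{jy}\rangle. \tag{3.5}
$$

Every term on the right is nonnegative. By (3.4), each left side has expectation at most $2\varepsilon$.

*Step 2: the cross terms.* Take (3.1) for the pair $(xx^T,-yy^T)$ and subtract the two identities with $D=0$. The result is

$$
\begin{aligned}
B(x,y)&:=-\sum_j\big(\langle v_{jx},\lambda'_{jy}\rangle+\langle\lambda_{jx},v'_{jy}\rangle\big)\\
&=\langle x,y\rangle^2+x^TF_yx+y^TE_xy+2\langle w_x,w'_y\rangle.
\end{aligned}
$$

We compute $\Phi$ for each term on the right.

- The kernel $\langle x,y\rangle^2$ gives $\frac1n+(1-\frac1n)\zeta^2$.
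- The kernel $x^TF_yx$ gives $a+(\mathbb E\,y^TF_yy-a)\zeta^2$, where $a=\mathbb E\operatorname{tr}F_y/n$. By (3.5), $|\mathbb E\,y^TF_yy|\le2\varepsilon$ and $|a|\le\sqrt{2\varepsilon/n}\le\sqrt2\,\varepsilon$. The same bounds apply to $y^TE_xy$.
- By Parseval and Cauchy–Schwarz, the coefficients for $2\langle w_x,w'_y\rangle$ have absolute sum at most $2\|w\|_2\|w'\|_2\le4\varepsilon$.

Adding these bounds gives

$$
\mathbb EB\le8\varepsilon,\qquad|c_2(B)-1|+\sum_{k\ne2}|c_k(B)|\le(10+4\sqrt2)\,\varepsilon\le\theta. \tag{3.6}
$$

*Step 3: a decomposition with controlled norms.* Apply Lemma 3.2 to each $j$ and collect all the pieces. Then $B=\sum_\nu B_\nu$, where each $B_\nu$ has rank at most $r$. By (3.5), the negative parts of the pieces have total expectation at most $4\varepsilon$. Using also (3.2) and Cauchy–Schwarz in $j$, we find

$$
\sum_\nu\|B_\nu\|_1\le\mathbb EB+8\varepsilon\le\theta,\qquad\sum_\nu\|B_\nu\|_2\le5V.
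$$

Let $\rho=5V/\theta$. For $1<p\le2$ we have $\|B_\nu\|_p\le\|B_\nu\|_1^{1-2/p'}\|B_\nu\|_2^{2/p'}$. Hölder's inequality in $\nu$ then gives

$$
\sum_\nu\|B_\nu\|_p\le\theta\rho^{2/p'}. \tag{3.7}
$$

This bound does not involve the number of pieces.

*Step 4: two choices of $p$.* First take $p'=1/(7\theta)\ge2$ and $\zeta=\mathrm i\sqrt{p-1}$, so that $7\theta\le|\zeta|^2\le1$. By (3.6), Lemma 3.3(i) and (3.7),

$$
6\theta\le|\Phi_B(\zeta)|\le2\theta\,(5^r\rho^2)^{1/p'}.
$$

Hence $5^r\rho^2\ge3^{p'}$, and

$$
\ln\rho\ge\frac{p'}2-r=\frac1{224\,\varepsilon}-2d-6.
$$

If the maximum in (1.1) is attained by its second term, take instead $p'=2\Lambda\ge2$. Then $(p')^2=1/(144\,\varepsilon\sqrt d)$. Since $\sqrt r\le3\sqrt d$, Lemma 3.3(ii) gives

$$
\tfrac{13}{14}\le c_2(B)\le3\sqrt d\,(p')^2\,\theta\,\rho^{2/p'}=\tfrac13\rho^{1/\Lambda}.
$$

As $39/14>e$, we have $\rho\ge e^\Lambda$ in both cases. Thus $V=16\varepsilon\rho/5\ge3\varepsilon e^\Lambda$. □

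We can now state the main result.

**Theorem 3.1.** *Let $n\ge1/\varepsilon$ and $\Lambda(d,\varepsilon)\ge1$. Apply any splitting method to any reformulation of width at most $d$. If $\bar X_C^N$ is an $\varepsilon$-solution for every $C\in\mathcal C$, then*

$$
N\ge3\varepsilon\exp\Lambda(d,\varepsilon).
$$

*Proof.* The family $(\bar X_C^N)$ satisfies (3.4) and, by Lemma 3.1, has a certificate of size $N$. Apply Proposition 3.1. □

Two consequences follow. The first is that the unaveraged iterates also take exponentially long to settle.

**Corollary 3.1.** *Let $n\ge1/\varepsilon$, $\Lambda(d,2\varepsilon)\ge1$ and $N\ge1$. Apply any splitting method to any reformulation of width at most $d$. If $X_C^k$ is an $\varepsilon$-solution for all $k>N$ and all $C\in\mathcal C$, then $N\ge3\varepsilon^2\exp\Lambda(d,2\varepsilon)$.*

*Proof.* Let $Y=\bar X_C^N-\bar X_0^N$. Lemma 3.1 gives $\|Y\|^2\le\langle C,Y\rangle$, so $0\le\langle C,Y\rangle\le1$. Hence $\bar X^N$ satisfies (3.4) with $1$ in place of $2\varepsilon$. Each later iterate satisfies (3.4) itself. By linearity, the average at time $N'=\lceil N/\varepsilon\rceil\le2N/\varepsilon$ satisfies (3.4) with $3\varepsilon$ in place of $2\varepsilon$. Lemma 3.1 and Proposition 3.1, at accuracy $2\varepsilon$, give $N'\ge6\varepsilon\exp\Lambda(d,2\varepsilon)$. □

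The second concerns the reformulation alone. The product bounded below is the constant of the bilinear term in the usual $O(1/N)$ estimates, including that of smoothing [16].

**Corollary 3.2.** *Let $n\ge1/\varepsilon$ and $\Lambda(d,\varepsilon)\ge1$. Suppose that, for each $C\in\mathcal C$, a reformulation of width at most $d$ has a saddle-point $(u_C,v_C)$ such that $Pu_C$ is an $\varepsilon$-solution. If the $u_C$ lie in a ball of radius $R_u$ and the $v_C$ in a ball of radius $R_v$, then*

$$
\|\mathcal A\|R_uR_v\ge\tfrac38\,\varepsilon\exp\Lambda(d,\varepsilon).
$$

*Proof.* The optimality conditions are $\nabla f_C(u_C)+\mathcal Av_C=0$ and $\lambda_C:=\mathcal A^Tu_C\in\partial g(v_C)$. For any $a>0$, they give (3.1) with $X_C=Pu_C$, $h_C=Q^{1/2}u_C$ and the blocks of $(av_C,\lambda_C/a)$. This certificate has size $4a^2R_v^2+4a^{-2}\|\mathcal A\|^2R_u^2$, whose infimum over $a$ is $8\|\mathcal A\|R_uR_v$. Apply Proposition 3.1. □

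**Remark 3.1.** Accuracy may also be measured by function values. Let $\eta\le1$, and suppose that $X_C\succeq-\eta I$ and that the objective at $X_C$ exceeds the optimal value by at most $\eta$. Then (3.4) holds with $\varepsilon=\sqrt{2\eta}$. For fixed $d$ and $n\ge1/\sqrt{2\eta}$, the lower bound becomes $\exp(\Omega(\eta^{-1/2}))$.

## 4 Upper Bounds via Dual Transportation

We now show that PAPC attains the order of the exponent in Theorem 3.1, and that the threshold on $d$ is nearly exact.

### 4.1 A Conic Reformulation

Let $\mathcal K$ be a closed convex cone in a Euclidean space, $P$ a linear map into $\mathbb S^n$, $\ell$ a linear functional, and $\delta,\gamma>0$. Assume the following.

(a) $\|P\|\le1$, and $\delta\ell(u)^2\le\|u\|^2$ for all $u$.

(b) $Pu\succeq-\delta\ell(u)I$ for all $u\in\mathcal K$.

(c) For every unit vector $x$ there is $s_x\in\mathcal K$ with $\ell(s_x)=1$, $\|s_x\|^2\le\gamma$ and $\|Ps_x-xx^T\|\le\delta$.

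Take $q(u)=\frac\delta2\ell(u)^2$, and transport the constraint $u\in\mathcal K$ to the dual as in [9, Section 4.1]. Thus $\mathcal A=I$, and $g$ is the indicator of the polar cone $\mathcal K^\circ$. Since $\|H\|\le2$, the steps $\tau=\frac12$ and $\sigma_i=2$ are admissible.

**Lemma 4.1.** *With these choices and $z^0=0$, the PAPC average $\bar X_C^N$ is a $6\delta$-solution whenever $\|C\|_*\le1$ and $N\ge2\gamma/\delta$.*

*Proof.* Here $M_2=M_3=0$ and $0\preceq M_1\preceq2I$. The recursion (2.2) becomes

$$
M_1(u^{k-1}-u^k)=\nabla f_C(u^k)+v^k,\qquad u^k\in\mathcal K,\quad v^k\in\mathcal K^\circ,\quad\langle u^k,v^k\rangle=0. \tag{4.1}
$$

Let $\bar u$ be the average of $u^1,\dots,u^N$. Put $X=P\bar u$ and $Z=X-C$, and define $\beta\ge0$ by

$$
\beta^2=\delta\ell(\bar u)^2+\frac{\|u^N\|_{M_1}^2}{2N}.
$$

Taking the inner product of (4.1) with $u^k$ gives

$$
\langle\nabla f_C(u^k),u^k\rangle\le\tfrac12\|u^{k-1}\|_{M_1}^2-\tfrac12\|u^k\|_{M_1}^2.
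$$

The left side is a convex function of $u^k$, so averaging yields $\langle X,Z\rangle\le-\beta^2$. In particular $\|Z\|^2\le-\langle C,Z\rangle$, and hence $\|Z\|\le1$.

Next, average (4.1) and take the inner product with $s_x$. By Cauchy–Schwarz,

$$
\langle Z,Ps_x\rangle\ge-\delta\ell(\bar u)-\tfrac1N\langle M_1u^N,s_x\rangle\ge-\beta\sqrt{\delta+4\gamma/N}\ge-2\beta\sqrt\delta.
$$

Set $\mu=2\beta\sqrt\delta+\delta$. Then (c) gives $Z\succeq-\mu I$, and (b) gives $X\succeq-\beta\sqrt\delta\,I\succeq-\mu I$.

Write $C=C_+-C_-$ with $C_\pm\succeq0$ and $\langle C_+,C_-\rangle=0$. Since $X-C_+=Z-C_-$,

$$
0\le\langle X-C_+,Z-C_-\rangle\le\langle X,Z\rangle+\mu\|C\|_*.
$$

Therefore $\beta^2\le-\langle X,Z\rangle\le\mu$. It follows that $\beta\le(1+\sqrt2)\sqrt\delta$ and $\mu\le6\delta$, which proves (2.1) with $6\delta$ in place of $\varepsilon$. □

### 4.2 Scalar Terms and Semidefinite Terms

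**Theorem 4.1.** *Let $n\ge1$ and $0<\varepsilon\le1$. In each of the following cases there is a reformulation on which the PAPC average $\bar X_C^N$, with admissible steps, is an $\varepsilon$-solution for all $C$ with $\|C\|_*\le1$:*

(i) *all nonsmooth terms are scalar, and $N\ge e^{11/\varepsilon}$;*

(ii) *the width is at most $28/\varepsilon^2$, and $N\ge32/\varepsilon$.*

*Proof.* Let $k=\lceil6/\varepsilon\rceil$ and $\delta=1/(k+1)$, so that $6\delta\le\varepsilon$ and $1/\delta\le8/\varepsilon$. Take $j=1$ in case (i) and $j=k$ in case (ii). Let $W$ be a $j\times n$ standard Gaussian matrix. On the space of square-integrable functions $s(W)\in\mathbb S^j$, define

$$
Ps=\delta\,\mathbb E\big[W^TsW-(\operatorname{tr}s)I\big],\qquad\ell(s)=\mathbb E\operatorname{tr}s,\qquad\mathcal K=\{s\succeq0\text{ a.s.}\}.
$$

Property (b) is immediate. The adjoint is $P^*Z=\delta\,(WZW^T-(\operatorname{tr}Z)I)$, with squared norm $\delta^2j(j+1)\|Z\|^2\le\|Z\|^2$. Also $\ell(s)^2\le j\|s\|^2$. Hence (a) holds.

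For $j=1$, take

$$
s_x=\exp\big(\delta^{-1/2}Wx-1/(2\delta)\big).
$$

This is the density of a Gaussian shift by $x/\sqrt\delta$. So $\ell(s_x)=1$ and $\mathbb E[s_xW^TW]=I+xx^T/\delta$. Thus $Ps_x=xx^T$, and $\|s_x\|^2=e^{1/\delta}=:\gamma$.

For $j=k$, take $s_x=(Wx)(Wx)^T/k$. Given $Wx$, the vector $W^TWx$ has mean $\|Wx\|^2x$ and covariance $\|Wx\|^2(I-xx^T)$. Since $\mathbb E\|Wx\|^2=k$ and $\mathbb E\|Wx\|^4=k(k+2)$,

$$
\mathbb E[W^Ts_xW]=(k+1)xx^T+I.
$$

Again $\ell(s_x)=1$ and $Ps_x=xx^T$, and now $\|s_x\|^2=(k+2)/k\le2=:\gamma$.

It remains to pass to finitely many terms. In both cases $\{s_x:\|x\|=1\}$ is compact in $L^2$. There is therefore a finite partition of the Gaussian space, into $m$ cells of positive probability, whose conditional expectation moves every $s_x$ by at most $\delta$. Conditional expectation preserves $\ell$ and $\mathcal K$ and does not increase norms. Hence (a)–(c) hold on the space of step functions.

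After scaling each cell's value by the square root of its probability, this space is $(\mathbb S^j)^m$ and $\mathcal K$ is a product of $m$ semidefinite cones. So $g$ is a sum of functions of $j(j+1)/2$ variables each.

Now apply Lemma 4.1. In case (i), $2\gamma/\delta\le(16/\varepsilon)e^{8/\varepsilon}\le e^{11/\varepsilon}$. In case (ii), $2\gamma/\delta\le32/\varepsilon$ and $k(k+1)/2\le28/\varepsilon^2$. □

### 4.3 The Resulting Complexity

Let $N^*(n,d,\varepsilon)$ be the least $N$ for which some reformulation of width at most $d$ and some splitting method make $\bar X_C^N$ an $\varepsilon$-solution for all $\|C\|_*\le1$. Theorems 3.1 and 4.1 give the following as $\varepsilon\to0$, uniformly in $n\ge1/\varepsilon$.

| Width | $N^*(n,d,\varepsilon)$ |
|---|---|
| $1\le d\le1/(500\varepsilon)$ | $\exp(\Theta(1/\varepsilon))$ |
| $d=o\big(\varepsilon^{-2}/\log^4(1/\varepsilon)\big)$ | superpolynomial in $1/\varepsilon$ |
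| $d\ge28/\varepsilon^2$ | $O(1/\varepsilon)$ |

At accuracy $\varepsilon=1/n$, a polynomial number of iterations therefore requires a single term of width $\Omega(n^2/\log^4n)$. Up to logarithms, that term is as large as the matrix one set out to split.

Two questions remain open. We have not determined the exact growth of $N^*$ for widths between $1/\varepsilon$ and $1/\varepsilon^2$. Also, Theorem 3.1 does not cover momentum, restarts or data-dependent parameters. For such methods, Corollary 3.2 bounds the constant in the usual estimates, but not the actual number of iterations.

## References

[1] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 102:159–182, 1975.

[2] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20(2):335–402, 1970.

[3] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957, 2012.

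[4] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40:120–145, 2011.

[5] P. Chen, J. Huang, and X. Zhang. A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration. *Inverse Problems*, 29:025011, 2013.

[6] L. Condat, A. Sadiev, and P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

[7] S. Dai and M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

[8] Depth bounds for 1-Lipschitz neural networks. Preprint, arXiv:2612.49038.

[9] Y. Drori, S. Sabach, and M. Teboulle. A simple algorithm for a class of nonsmooth convex-concave saddle-point problems. *Oper. Res. Lett.*, 43:209–214, 2015.

[10] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

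[11] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5:119–149, 2012.

[12] P. Ivanisvili and F. Nazarov. On Weissler's conjecture on the Hamming cube I. arXiv:1907.11359, 2019.

[13] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *Proc. 43rd ACM STOC*, pages 31–40, 2011.

[14] Z. Li and M. Yan. New convergence analysis of a primal-dual algorithm with large stepsizes. *Adv. Comput. Math.*, 47, 2021.

[15] I. Loris and C. Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Problems*, 27:125007, 2011.

[16] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Programming*, 103:127–152, 2005.

[17] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Programming*, 185:1–35, 2021.

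[18] D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.
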